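# A Short Proof of $\widetilde O(\sqrt{dT})$ Regret for Logistic Bandits without Context Diversity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $K$-armed logistic bandit with $d$-dimensional features and an arbitrary oblivious context sequence. Bae and Lee (2026) proved that regret $\widetilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ is attainable with no diversity assumption on the contexts. Their proof splits the samples at each level of an elimination scheme, fits a pilot estimator on one part, and takes a Newton step on the other. We give a shorter proof that needs none of these steps. An arm that reaches a level already has a confidence interval from the level below. We keep the logistic link on this interval and continue it along its tangents outside. The slope of the modified link is then nearly constant, and one matrix inequality controls the nonlinearity. The resulting algorithm satisfies the bound of Bae and Lee with the same constants, and it reduces the lower-order term to $\widetilde O(\kappa^2d^2)$.

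## 1 Introduction

In a logistic bandit, an agent repeatedly chooses a feature vector and observes a binary reward whose log-odds are linear in that vector. With $K$ arms per round, the target regret is $\widetilde O(\sqrt{dT})$, with only logarithmic dependence on $K$. Earlier results reached this rate by assuming that the contexts are i.i.d. with a nondegenerate covariance matrix.

Bae and Lee (2026) removed this assumption with their algorithm SupSplitLog, and we know of no other proof of their result. Their analysis follows two estimators and two sample sets at each level. It bounds the error of the pilot estimator, the remainder of the Newton step, and the sizes of both sets, and it balances these through a splitting threshold.

We show that a single estimator per level is enough. Our contributions are as follows.

- We prove the regret bound of Bae and Lee, under the same assumptions, with a simpler algorithm that we call SupLocalLog (Theorem 1). Lemma 2, whose proof is a few lines long, handles the nonlinearity. The rest is the usual argument for linear bandits.
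- The proof lowers the factor $d^{2.5}$ in the lower-order term to $d^2$ (Table 1). Bae and Lee list reducing this factor as an open direction.
- For completeness, Appendix A derives the original bound for SupSplitLog itself with the same tools. The proof of Theorem 1 does not use that appendix.

**Table 1.** Comparison with Bae and Lee (2026), with $B$ treated as a constant.

| Algorithm | Diversity assumption | Sample splitting | Regret $\widetilde O(\cdot)$ |
|---|---|---|---|
| SupSplitLog | none | yes | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ |
| SupLocalLog (this paper) | none | no | $\kappa\sqrt{dT}+\kappa^{2}d^{2}$ |

## 2 Related Work

Optimistic algorithms achieve regret $\widetilde O(d\sqrt T)$ in generalized linear bandits (Filippi et al., 2010; Faury et al., 2020). For linear bandits with finitely many arms, Auer (2002) saved a factor $\sqrt d$ by sorting the rounds into levels within which the design is fixed; see also Chu et al. (2011). Li et al. (2017) and Jun et al. (2021) brought this framework to logistic bandits under context diversity. We use Auer's framework with the elimination rule of Li et al. From these last two papers we also take the idea of comparing the mean-value matrix with a matrix that does not depend on the noise. The setting and the constants $\alpha,\beta$ are those of Bae and Lee (2026), the closest work to ours.

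The ingredients of our estimator also have precedents. Continuing a function along its tangents is an old device, as in the loss of Huber (1964). The Lipschitz property of $\log\dot\mu$ is the self-concordance of Bach (2010). Faury et al. (2020) record a range of admissible logits for each arm played, and both they and Sawarni et al. (2024) form design matrices from pessimistic slopes. What we add is the use of the previous level's interval to modify the link of each sample.

## 3 Problem Setting

Let $\mu(z)=1/(1+e^{-z})$. In round $t\in[T]$, the agent sees vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and picks an arm $a_t$. Write $x_t=x_{t,a_t}$. Given the past, the reward $r_t$ is Bernoulli with mean $\mu(x_t^\top\theta^*)$, and we set $\epsilon_t=r_t-\mu(x_t^\top\theta^*)$. We call $z_{t,a}=x_{t,a}^\top\theta^*$ the logit of arm $a$. The regret is
$$R_T=\sum_{t=1}^T\Big[\max_a\mu(z_{t,a})-\mu(z_{t,a_t})\Big].$$

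We make the three assumptions of Bae and Lee, with $B$ and $\kappa$ known.

**Assumption 1.** All features satisfy $\|x_{t,a}\|_2\le1$, and $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le B\}$.

**Assumption 2.** We have $\dot\mu(x_{t,a}^\top\theta)\ge1/\kappa$ for all $t$, $a$ and $\theta\in\Theta$.

**Assumption 3.** The contexts are oblivious: they are generated independently of the agent's actions and rewards.

By Assumption 3, we condition on the contexts and treat them as fixed. Since $\dot\mu\le1/4$, we have $\kappa\ge4$. The function $\log\dot\mu$ is 1-Lipschitz, because its derivative is $1-2\mu$. Every logit lies in the compact interval
$$J=\{z:\dot\mu(z)\ge1/\kappa\}.$$

Let $\delta\in(0,1)$, and let $T\ge4$ so that the following constants are defined:
$$S=\lfloor\tfrac12\log_2T\rfloor,\qquad D=d\log\Big(1+\frac{T}{\kappa d}\Big),\qquad \ell=\log\frac{4TSK}{\delta},$$
$$\alpha=\kappa\sqrt{2\ell}+\tfrac23\sqrt\kappa\,\ell+2B\sqrt\kappa,\qquad \beta=\kappa\sqrt{\tfrac12D+\tfrac12\log(2S/\delta)}+B\sqrt\kappa .$$
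Bae and Lee fix their regularization parameter at $\lambda=1$ and their Lipschitz constant at $L_\mu=1/4$. Their main theorem then states that, with probability at least $1-\delta$, SupSplitLog satisfies
$$R_T\le4D\beta^2\big(1+S\sqrt{8\kappa D}\big)+2\alpha\sqrt{2STD}+\tfrac12\sqrt T.\tag{1}$$

We write $\|x\|_M=\sqrt{x^\top Mx}$. For a set of rounds $\Psi$, let
$$V_\Psi=\kappa I+\sum_{i\in\Psi}x_ix_i^\top,\qquad \xi_\Psi=\sum_{i\in\Psi}\epsilon_ix_i-\theta^* .$$
The AM–GM inequality for the eigenvalues gives $\log\det(V_\Psi/\kappa)\le D$.

## 4 Challenges in Achieving $\widetilde O(\sqrt{dT})$ Regret

By the mean-value theorem, the error of the regularized maximum likelihood estimator on $\Psi$ is $G^{-1}\xi_\Psi$, where $G$ is a design matrix weighted by slopes of $\mu$. If $G$ and the design were independent of the noise, Hoeffding's inequality would bound $x^\top G^{-1}\xi_\Psi$ with no factor $\sqrt d$. However, the slopes depend on the estimator.

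If the slopes are known in advance up to a relative error $\rho$, this dependence costs only about $\rho\kappa\sqrt d\,\|x\|_{V_\Psi^{-1}}$. Earlier algorithms collect warm-up or pilot samples until the effect of the nonlinearity is negligible. We instead enforce $\rho=O(2^{-s})$ at level $s$ through the definition of the estimator, and we include the cost in the confidence width. Its contribution to the regret is a geometric series.

## 5 Main Idea and Algorithm Design

For a nonempty closed interval $C\subseteq J$, let $\Pi_C(z)$ be the point of $C$ nearest to $z$. Define the *local link*
$$\mu_C(z)=\mu(p)+\dot\mu(p)(z-p),\qquad p=\Pi_C(z).$$
It agrees with $\mu$ on $C$, and its derivative at every $z\in\mathbb R$ is $\dot\mu(\Pi_C(z))$. Hence every slope of $\mu_C$ is a slope that $\mu$ takes on $C$.

Each level $s\in[S]$ keeps a bucket $\Psi^{(s)}$ of rounds, and each round $i$ in a bucket is stored with an interval $C_i$. The estimator $\hat\theta$ of a bucket $\Psi$ is the solution of
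$$\hat\theta=\sum_{i\in\Psi}\big(r_i-\mu_{C_i}(x_i^\top\hat\theta)\big)x_i.\tag{2}$$
The solution exists and is unique, since (2) is the stationarity condition of the strongly convex function $\frac12\|\theta\|_2^2+\sum_{i\in\Psi}\int_0^{x_i^\top\theta}(\mu_{C_i}(z)-r_i)\,dz$.

> **Algorithm 1 (SupLocalLog).** Start with empty buckets. In round $t$, set $A=[K]$ and $C_{t,a}=J$ for all $a$. For $s=1,\dots,S$:
>
> 1. Let $V=V_{\Psi^{(s)}}$, and let $\hat\theta$ solve (2) for $\Psi^{(s)}$. For $a\in A$, compute
> $$m_a=x_{t,a}^\top\hat\theta,\qquad w_a=\big(\tfrac\alpha2+2^{2-s}\beta\big)\|x_{t,a}\|_{V^{-1}}.$$
> 2. If $\max_{a\in A}w_a>2^{-s}$, play the first maximizer $a_t$, add $t$ to $\Psi^{(s)}$ with $C_t=C_{t,a_t}$, and end the round.
> 3. Otherwise, set $C_{t,a}\leftarrow\Pi_J\big([m_a-2^{-s},\,m_a+2^{-s}]\big)$ for $a\in A$, and
> $$A\leftarrow\{a\in A: m_a\ge\max_{b\in A}m_b-2\cdot2^{-s}\}.$$
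>
> If the round has not ended, it reaches level $S+1$: play the first arm in $A$ and discard the sample.

By construction, an interval stored at a level $s\ge2$ is a nonempty closed subinterval of $J$ of length at most $2^{2-s}$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies (1), and also*
$$R_T\le40D\beta^2+2\alpha\sqrt{2STD}.\tag{3}$$

## 6 Analysis

We first show that the widths $w_a$ are valid and then sum the regret over the levels. We cite only the two standard concentration inequalities stated in Appendix B.

### 6.1 Uniform Concentration of the Logit Estimates

Fix a round $t$ and a level $s$. Let $\Psi$ be the bucket $\Psi^{(s)}$ at the start of the round, let $\hat\theta$ be its estimator, and write $V=V_\Psi$ and $\xi=\xi_\Psi$. Define
$$h_i=\min_{z\in C_i}\dot\mu(z),\qquad H=I+\sum_{i\in\Psi}h_ix_ix_i^\top .$$
Since $C_i\subseteq J$, we have $V\preceq\kappa H$, or equivalently $H^{-1}\preceq\kappa V^{-1}$.

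**Estimator decomposition.** The main step is deterministic.

**Lemma 2.** *If $x_i^\top\theta^*\in C_i$ for all $i\in\Psi$, then for all $x\in\mathbb R^d$,*
$$|x^\top(\hat\theta-\theta^*)|\le|x^\top H^{-1}\xi|+2^{2-s}\kappa\,\|\xi\|_{V^{-1}}\|x\|_{V^{-1}} .$$

*Proof.* By hypothesis, $r_i=\mu_{C_i}(x_i^\top\theta^*)+\epsilon_i$. The mean-value theorem therefore turns (2) into
$$G(\hat\theta-\theta^*)=\xi,\qquad G=I+\sum_{i\in\Psi}g_ix_ix_i^\top,\qquad g_i\in\dot\mu(C_i).$$
Let $\rho=2^{2-s}$. We claim that $(1-\rho)H^{-1}\preceq G^{-1}\preceq H^{-1}$. The upper bound holds because $g_i\ge h_i$. The lower bound is trivial if $\rho\ge1$. If $\rho<1$, then $C_i$ has length at most $\rho$ and $\log\dot\mu$ is 1-Lipschitz, so $h_i\ge e^{-\rho}g_i\ge(1-\rho)g_i$. Thus $H\succeq(1-\rho)G$, which proves the claim. It follows that
$$0\preceq H^{-1}-G^{-1}\preceq\rho H^{-1}\preceq\rho\kappa V^{-1}.$$
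The Cauchy–Schwarz inequality for this positive semidefinite form gives $|x^\top(H^{-1}-G^{-1})\xi|\le\rho\kappa\|x\|_{V^{-1}}\|\xi\|_{V^{-1}}$. ∎

**Noise terms.** The two terms in Lemma 2 are bounded as in linear regression.

**Lemma 3.** *With probability at least $1-\delta$, for all $t\in[T]$, $s\in[S]$ and $a\in[K]$,*
$$\text{(i)}\ \ |x_{t,a}^\top H^{-1}\xi|\le\tfrac\alpha2\|x_{t,a}\|_{V^{-1}},\qquad\qquad\text{(ii)}\ \ \kappa\|\xi\|_{V^{-1}}\le\beta .$$

*Proof.* We begin with Auer's independence argument. Let $U_{t,s}$, for $t\in[T]$ and $s\in[S+1]$, be independent and uniform on $[0,1]$. If round $t$ ends at level $s$, generate its reward as $r_t=\mathbf 1\{U_{t,s}\le\mu(x_t^\top\theta^*)\}$. This does not change the law of the process.

Define the *input* of level $s$ as the list of rounds that reach it, together with their active sets and intervals. The input of level 1 is deterministic. The widths do not involve rewards, so the input of level $s$ determines which rounds join $\Psi^{(s)}$, as well as their $x_i$ and $C_i$. Together with $(U_{t,s})_t$, it also determines the input of level $s+1$. By induction, the input of level $s$ is a function of the variables $U_{t,s'}$ with $s'<s$. Conditionally on these variables, $\Psi$, its features, and $H$ are fixed, while the rewards in $\Psi$ are independent Bernoulli variables with means $\mu(x_i^\top\theta^*)$.

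For (i), put $x=x_{t,a}$ and $c_i=x^\top H^{-1}x_i$, so that $x^\top H^{-1}\xi=\sum_{i\in\Psi}c_i\epsilon_i-x^\top H^{-1}\theta^*$. From $V\preceq\kappa H$ and $H\succeq I$, we get
$$\sum_{i\in\Psi}c_i^2\le x^\top H^{-1}VH^{-1}x\le\kappa^2\|x\|_{V^{-1}}^2,\qquad |x^\top H^{-1}\theta^*|\le B\sqrt\kappa\,\|x\|_{V^{-1}}.$$
Since $\kappa\sqrt{\ell/2}+B\sqrt\kappa\le\alpha/2$, Hoeffding's inequality (Lemma 7) shows that (i) fails with probability at most $2e^{-\ell}=\delta/(2TSK)$ for each triple $(t,s,a)$.

For (ii), apply Lemma 8 to the vectors $x_i\mathbf 1\{i\text{ joins }\Psi^{(s)}\}$, each of which is known before $r_i$ is drawn. With probability at least $1-\delta/(2S)$, in every round,
$$\|\xi\|_{V^{-1}}\le\sqrt{\tfrac14\log\det(V/\kappa)+\tfrac12\log(2S/\delta)}+B/\sqrt\kappa\le\beta/\kappa .$$
A union bound completes the proof. ∎

**Final bound.** The hypothesis of Lemma 2 now passes from each level to the next.

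**Proposition 4.** *On the event of Lemma 3, every pair $(m_a,w_a)$ computed in any round $t$ satisfies $|m_a-z_{t,a}|\le w_a$.*

*Proof.* We use induction on $s$, for all rounds at once. The intervals stored at level 1 equal $J$, so they contain their logits. If the intervals stored at level $s$ contain their logits, Lemmas 2 and 3 give the claim at level $s$. Step 3 runs only when $w_a\le2^{-s}$ for all $a\in A$, and $\Pi_J$ fixes every logit. Hence the intervals passed to level $s+1$ contain their logits too. ∎

### 6.2 Regret Analysis

We use the elliptical potential argument (Abbasi-Yadkori et al., 2011) in the following form.

**Lemma 5.** *Let $w>0$. If each round $i$ joins a set $\Psi$ at a time when $\|x_i\|_{V_\Psi^{-1}}>w$, then $w^2|\Psi|\le\frac54D$.*

*Proof.* Adding $i$ multiplies $\det V_\Psi$ by $1+u$, where $u=\|x_i\|_{V_\Psi^{-1}}^2\le1/\kappa\le1/4$. So $\log\det(V_\Psi/\kappa)$ increases by $\log(1+u)\ge u/(1+u)\ge\frac45w^2$. This quantity starts at $0$ and never exceeds $D$. ∎

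*Proof of Theorem 1.* Work on the event of Lemma 3.

*Regret of one round.* When step 3 runs at level $s$, every $m_a$ is within $2^{-s}$ of its logit by Proposition 4. Hence an optimal arm is never removed, and each surviving arm has a logit within $4\cdot2^{-s}$ of the best. Since $\dot\mu\le1/4$, a round that ends at level $s+1$ has regret at most $2^{-s}$. A round that ends at level 1 has regret at most $1$. Let $n_s$ be the final size of $\Psi^{(s)}$. As $2^{-S}\le2/\sqrt T$, we obtain
$$R_T\le\sum_{s=1}^S2^{1-s}n_s+2\sqrt T.\tag{4}$$

*Regret of one level.* Lemma 5 gives $2^{1-s}\sqrt{n_s}\le(\frac\alpha2+2^{2-s}\beta)\sqrt{5D}$. Multiply by $\sqrt{n_s}$ and use $4\beta\sqrt{5Dn_s}\le n_s+20D\beta^2$. After rearranging,
$$2^{1-s}n_s\le\alpha\sqrt{5Dn_s}+40\cdot2^{-s}D\beta^2 .$$
Since $\sum_s\sqrt{n_s}\le\sqrt{ST}$, summing over the levels yields
$$R_T\le40D\beta^2+\alpha\sqrt{5STD}+2\sqrt T.\tag{5}$$

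*Constants.* The function $y\log(1+T/y)$ increases in $y$, so $\kappa D\ge4\log2>2.7$. Also $\ell>2$, so $\alpha^2D\ge2\ell\kappa\cdot\kappa D>36$. As $\sqrt8-\sqrt5>1/2$, it follows that
$$\alpha\sqrt{5STD}+2\sqrt T\le2\alpha\sqrt{2STD},\tag{6}$$
which proves (3). For (1), note that $\sqrt{8\kappa D}>4.5$. If $S\ge2$, the first term of (1) exceeds $40D\beta^2$, so (3) implies (1). If $S=1$, that term exceeds $22D\beta^2\ge11(\kappa D)^2>15\ge T\ge R_T$. ∎

**Remark (data-dependent regret).** At each level, one may replace $D$ in the definition of $\beta$ by the current value of $\log\det(V/\kappa)$. The widths still do not involve rewards, and the proofs of Lemmas 3 and 5 use $D$ only as a bound on this log-determinant. Hence (5) holds for this variant with $D$ replaced throughout by $\log\det(V_{[T]}/\kappa)$.

## 7 Conclusion and Future Work

The intervals that Auer's framework computes for elimination also suffice to make the logistic link nearly linear. This gives $\widetilde O(\kappa\sqrt{dT}+\kappa^2d^2)$ regret without context diversity, using one convex estimator per level. We have not tried to improve the dependence on $\kappa$, and we do not know whether the term $d^2$ is necessary.

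## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.
- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.
- S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.
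- P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.
- K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
- L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.
- A. Sawarni, N. Das, S. Barman, and G. Sinha. Generalized linear bandits with limited adaptivity. *NeurIPS*, 2024.

## Appendix A. The Bound for SupSplitLog

Here we prove (1) for the original algorithm. The argument follows the plan of Bae and Lee, shortened with the tools of Section 6.

SupSplitLog has the same levels and elimination rule as Algorithm 1, and it stores no intervals. It differs in three further respects.

- The bucket of level $s$ is split into two sets $P$ and $E$. A round that ends in step 2 joins $P$ if $\|x_t\|_{V_P^{-1}}^2>\tau_s:=\beta^{-2}\min\{1,\,2^{-s}/\sqrt{8\kappa D}\}$, and it joins $E$ otherwise.
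- The pilot estimator $\bar\theta$ minimizes, over $\Theta$, the logistic loss on $P$ plus $\frac12\|\theta\|_2^2$. With $h_i=\dot\mu(x_i^\top\bar\theta)$ and $H=I+\sum_{i\in E}h_ix_ix_i^\top$, step 1 uses
$$\hat\theta=\bar\theta+H^{-1}\Big(\sum_{i\in E}\big(r_i-\mu(x_i^\top\bar\theta)\big)x_i-\bar\theta\Big),\qquad w_a=\alpha\|x_{t,a}\|_{V_E^{-1}}.$$
- If all active widths are at most $1/\sqrt T$, it plays the active arm with the largest $m_a$ and discards the sample.

A round can pass level $S$ when $2^{-S}>1/\sqrt T$. The original pseudocode does not specify this case, and we treat it as in Algorithm 1.

**Theorem 6 (Bae and Lee, 2026).** *With probability at least $1-\delta$, SupSplitLog satisfies (1).*

*Proof.* The split does not involve rewards. In the proof of Lemma 3, we may therefore also condition on the rewards in $P$. This fixes $H\succeq V_E/\kappa$ and leaves the law of the rewards in $E$ unchanged. That proof then gives (i) for the sets $E$ and (ii) for the sets $P$, simultaneously with probability at least $1-\delta$. Work on this event.

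Let $\Delta=\bar\theta-\theta^*$. By the mean-value theorem, the gradient of the pilot objective at $\bar\theta$ is $G\Delta-\xi_P$ for some $G\succeq V_P/\kappa$. Optimality over $\Theta$ gives $\Delta^\top(G\Delta-\xi_P)\le0$, so $\|\Delta\|_{V_P}\le\kappa\|\xi_P\|_{V_P^{-1}}\le\beta$. Since $V_P$ only grows, $u_i=x_i^\top\Delta$ satisfies $u_i^2\le\beta^2\tau_s\le1$ for all $i\in E$.

The definition of $\hat\theta$ gives
$$H(\hat\theta-\theta^*)=\xi_E+\sum_{i\in E}b_ix_i,\qquad b_i=\mu(x_i^\top\theta^*)-\mu(x_i^\top\bar\theta)+h_iu_i .$$
As $\log\dot\mu$ is 1-Lipschitz, $|b_i|\le h_i\int_0^{|u_i|}(e^v-1)\,dv\le h_iu_i^2$. Lemma 5 gives $|E|\le\frac54\,4^s\alpha^2D$. By the Cauchy–Schwarz inequality and $h_i\le1/4$,
$$\Big|\sum_{i\in E}b_i\,x^\top H^{-1}x_i\Big|\le\beta^2\tau_s\Big(\sum_{i\in E}h_i\Big)^{1/2}\|x\|_{H^{-1}}\le\frac{2^{-s}}{\sqrt{8\kappa D}}\cdot\frac{\sqrt{\kappa|E|}}2\,\|x\|_{V_E^{-1}}\le\frac\alpha2\|x\|_{V_E^{-1}}.$$
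Together with (i), this shows that $|m_a-z_{t,a}|\le w_a$.

A round that ends by the greedy rule has regret at most $1/(2\sqrt T)$. So (4) holds with $n_s=|P^{(s)}|+|E^{(s)}|$, where $P^{(s)}$ and $E^{(s)}$ are the final sets of level $s$. By Lemma 5,
$$2^{1-s}|P^{(s)}|\le\tfrac52D\beta^2\big(2^{-s}+\sqrt{8\kappa D}\big),\qquad 2^{1-s}|E^{(s)}|\le\alpha\sqrt{5D|E^{(s)}|}.$$
Summing over $s$ and applying (6) gives (1). ∎

## Appendix B. Auxiliary Lemmas

**Lemma 7 (Hoeffding, 1963).** *Let $\epsilon_1,\dots,\epsilon_n$ be independent and centered, each taking values in an interval of length 1. For fixed $c\in\mathbb R^n$ and $\ell>0$,*
$$\mathbb P\Big(\Big|\sum_ic_i\epsilon_i\Big|>\|c\|_2\sqrt{\ell/2}\Big)\le2e^{-\ell}.$$

**Lemma 8 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $(\mathcal F_i)$ be a filtration, and let $v_i\in\mathbb R^d$ be $\mathcal F_i$-measurable. Let $\epsilon_i$ be $\mathcal F_{i+1}$-measurable and $\frac12$-sub-Gaussian given $\mathcal F_i$, as a centered Bernoulli variable is. Put $V_n=\kappa I+\sum_{i\le n}v_iv_i^\top$. For $\eta\in(0,1)$, with probability at least $1-\eta$, for all $n\ge0$,*
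$$\Big\|\sum_{i\le n}\epsilon_iv_i\Big\|_{V_n^{-1}}^2\le\tfrac14\log\det(V_n/\kappa)+\tfrac12\log(1/\eta).$$
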